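# Exponential Quantum Speedup for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing quantum algorithms for Bayesian optimization (BO) attain polylogarithmic regret by estimating individual rewards quadratically faster. They still spend polynomially many queries in $1/\epsilon$ to find an $\epsilon$-optimal input, and their guarantees deteriorate quickly with the dimension. We prove that an *exponential* speedup is possible for standard Gaussian process priors when inputs can be queried in superposition.

Take any nonconstant isotropic kernel that is valid in all dimensions, Bernoulli rewards with the probit link, and a large library of random high-dimensional inputs. The quantum query complexity of finding a $1/T$-optimal input is then $\Theta(\sqrt{\log T})$, and so is the optimal Bayesian regret over $T$ rounds. The constants do not depend on the dimension or the library size. Classical algorithms, and quantum algorithms that query one input at a time, need $\Omega(T)$ queries and suffer regret $\Omega(\sqrt T)$. For the squared exponential kernel this already happens in dimension $\widetilde O(\log^2T)$, and on an explicit library with circuits of size $\operatorname{polylog}T$. Without a link function, we obtain speedups of arbitrarily high polynomial degree for reaching a constant fraction of the global maximum.

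## 1 Introduction

Bayesian optimization maximizes an expensive black-box function by modelling it as a Gaussian process (GP). Dai et al. [1] asked whether a quantum computer can overcome the classical limits of this problem. Their algorithm, Q-GP-UCB, estimates the reward of each selected arm by quantum Monte Carlo (QMC). For the squared exponential (SE) kernel in dimension $d$, they state a regret bound of about $(\log T)^{3(d+1)/2}$. They leave open the dependence on $d$, the treatment of rough kernels such as the Matérn and neural tangent kernels, and lower bounds.

The drop in regret from $\sqrt T$ to $\operatorname{polylog}T$ reflects a quadratic saving: accuracy $\epsilon$ costs $1/\epsilon$ queries instead of $1/\epsilon^2$. The search over arms remains classical, and in high dimension the search is the dominant cost. This raises a more basic question: *can a quantum computer exploit a GP prior to find near-optimal arms with exponentially fewer queries?*

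We show that it can. We study BO over a finite library of arms, as in the screening of molecules or designs, with a reward function drawn from the prior. On the instances described in Sec. 5.2, the rates are as follows.

| Access to rewards | Queries to find a $1/T$-optimal arm | Bayesian regret |
|---|---|---|
| Classical, even without noise | $\Omega(T)$ | $\Omega(\sqrt T)$ |
| Quantum, one arm at a time, as in [1] | $\Omega(T)$ | $\Omega(\sqrt T)$ |
| Quantum, arms in superposition | $\Theta(\sqrt{\log T})$ | $\Theta(\sqrt{\log T})$ |

In these instances any $T$ arms are almost independent, apart from a common offset. If all arms were exactly independent, finding a $1/T$-optimal arm would be unstructured search and would take $\Omega(\sqrt T)$ quantum queries [17]. The speedup therefore comes from correlations that are too weak for a classical learner to use. Our contributions are the following.

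- We show that one phase query $e^{itf}$, followed by a unitary that does not depend on $f$, returns an arm whose value is $\Omega(t)$ standard deviations above the mean (Sec. 5.1). This works on random libraries, for SE, Matérn and neural tangent kernels alike (Sec. 5.2).
- We turn this step into an algorithm with expected regret $O(\sqrt{\log T})$, although every superposed query is charged the largest possible regret (Sec. 5.3).
- We prove an entropy inequality for adaptive quantum algorithms under any GP prior. It yields every lower bound in the table (Sec. 5.4).
- We show that large speedups persist when the mean reward is the GP itself, with no link function (Sec. 5.5).

## 2 Related Work

Wan et al. [2] introduced regret minimization with single-arm quantum oracles, and [1] extended it to kernels. Hikima et al. [3] observed that QMC estimates can be biased and gave an analysis that allows for this. Liu, Li and Lui [4, 5] proved lower bounds for multi-armed and linear bandits in the same model. Siam et al. [6] avoid dependence on the input dimension by assuming a parametric reward. Superposed queries give a quadratic speedup for best-arm identification [7], and they have also been used for convex bandits [8] and gradient estimation [9]. To our knowledge, no superpolynomial separation in query complexity was known for BO with a standard prior.

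The closest work lies outside the bandit literature. Building on Regev's reduction [13], Yamakawa and Zhandry [10] proved an exponential speedup for a search problem defined by a code and a random oracle. Decoded quantum interferometry [11] applies this approach to optimization, and Kramer et al. [12] proved an oracle separation for it using folded Reed–Solomon codes. We borrow their principle that a state with low-degree Fourier support can be manipulated inside a code whose dual is decodable. Our explicit library uses it directly. Our results differ in that the objective is a sample from an ordinary isotropic GP, the domain may be a set of random points, the feedback is noisy, and the quantum complexity is determined up to constants.

Our circuit has the form of depth-one QAOA [14]. Its effect can be viewed as the rotation of a coherent state, in the spirit of the spin-boson description in [15]. The rule of playing an arm until it fails comes from infinitely many-armed bandits [16], as does the $\sqrt T$ trade-off behind our classical lower bound. Fisher information is used for quantum bandit lower bounds in [5]. We combine it with a logarithmic Sobolev inequality to handle superposed queries interleaved with exact observations.

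## 3 Problem Setting and Background

### 3.1 BO over a Library

Let $d\ge3$, and let $\Omega$ be the unit sphere in $\mathbb R^d$ or the cube $\{\pm d^{-1/2}\}^d$, with uniform measure $\mu$. We consider the kernels

$$k(x,y)=\kappa(\langle x,y\rangle),\qquad \kappa(\zeta)=\sum_{n\ge0}c_n\zeta^n,\qquad c_n\ge0,\quad \sum_nc_n=1,\quad c_0<1 .$$

By Schoenberg's theorem [18], these are exactly the nonconstant continuous isotropic correlation kernels that are valid on spheres of every dimension. They include the SE, Matérn, rational quadratic and normalized neural tangent kernels. Let $K$ be a random integer with $\mathbb P(K=n)=c_n$. For the SE kernel with length scale $l$ we put $\gamma=l^{-2}$. Then $\kappa(\zeta)=e^{\gamma(\zeta-1)}$ and $K\sim\mathrm{Poisson}(\gamma)$.

The learner knows $k$ and a library $\mathcal X\subset\Omega$ of $N$ arms. A *random library* consists of $N$ independent draws from $\mu$. The latent function is $f\sim\mathrm{GP}(0,k)$. Except in Sec. 5.5, arm $x$ pays a Bernoulli reward with mean $r(x)=\Phi(f(x))$, where $\Phi$ is the standard normal distribution function. This is the usual GP model for binary outcomes [22]. Put $r^*=\max_{\mathcal X}r$, and call $x$ *$\epsilon$-optimal* if $r(x)\ge r^*-\epsilon$.

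### 3.2 Quantum Bandits/BO

The oracle $\mathcal O_x$ is the real qubit rotation that sends $|0\rangle$ to $\sqrt{1-r(x)}|0\rangle+\sqrt{r(x)}|1\rangle$. Each round is of one of two kinds.

- In a *single-arm round*, the learner names an arm $x$ classically and may call $\mathcal O_x$ once. Its regret is $r^*-r(x)$. This is the access model of [1, 2], and it includes classical pulls.
- In a *superposed round*, the learner calls $\mathcal O=\sum_{x\in\mathcal X}|x\rangle\langle x|\otimes\mathcal O_x$ once, as in [7]. We charge regret $1$.

Calls may be inverted or controlled. Between calls, the learner may operate on and measure a finite-dimensional quantum memory. Superposed access is the stronger resource, and it is available when rewards come from a circuit that takes $x$ as an input.

We write $R_T$ for the total regret over $T$ rounds. Unless stated otherwise, the library is fixed, and probabilities are over $f$ and the measurements.

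**Lemma 1 (QMC [19]).** *Suppose a unitary encodes a random variable with values in $[0,1]$. Its mean can be estimated to within $\epsilon$, with failure probability $\delta$, using $O(\epsilon^{-1}\log(1/\delta))$ calls to the unitary and its inverse. If the variable instead has variance at most $1$, then $\widetilde O(\epsilon^{-1})\log(1/\delta)$ calls suffice.*

## 4 Quantum Bayesian Optimization by Interference

We first define the unitary that acts on the arms (Sec. 4.1) and then give the algorithm (Sec. 4.2).

### 4.1 The Degree Mixer

Write $L^2(\mu)=\bigoplus_j\mathcal H_j$. Here $\mathcal H_j$ is spanned by the spherical harmonics of degree $j$ or, on the cube, by the multilinear monomials of degree $j$.

Fix a degree $D$ and an angle $\varphi$. Let $Y_1,\dots,Y_{n_D}$ be the union of real orthonormal bases of $\mathcal H_0,\dots,\mathcal H_D$, so that $n_D\le(d+1)^D$. Let $F$ be the $N\times n_D$ matrix with entries $N^{-1/2}Y_\alpha(x)$, $x\in\mathcal X$. For $\delta<1$, we call $\mathcal X$ a *$(D,\delta)$-design* if $\|F^\top F-I\|_{\rm op}\le\delta$. In that case we set

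$$V=F(F^\top F)^{-1/2},\qquad \Delta=\operatorname{diag}\big(e^{-i\varphi\deg Y_\alpha}\big),\qquad W=I+V(\Delta-I)V^\top .$$

Since $V$ is an isometry, $W$ is a unitary on $\mathbb C^N$. Up to a small error, it multiplies the restriction to $\mathcal X$ of any function in $\mathcal H_j$, $j\le D$, by $e^{-i\varphi j}$.

### 4.2 The Q-GP-Mix Algorithm

> **Draw$(B)$**, with phase strength $t$ and clipping level $B$
>
> 1. Prepare $N^{-1/2}\sum_{x\in\mathcal X}|x\rangle$.
> 2. Run QMC in superposition, with measurements deferred, accuracy $10^{-3}\Phi'(B)/t$ and failure probability $10^{-6}$. Let $\hat r$ be the estimate clipped to $[\Phi(-B),\Phi(B)]$. Apply the phase $e^{it\Phi^{-1}(\hat r)}$ and undo the QMC circuit.
> 3. Apply $W$, measure the arm register, and return the outcome $\hat x$.
>
> **Q-GP-Mix**
>
> For stage $s=1,2,\dots$, set $x_s=\mathrm{Draw}(\sqrt s)$ and pull $x_s$ until it pays $0$. Stop after $T$ rounds.

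Draw$(B)$ makes $O(te^{B^2/2})$ calls. The *ideal draw* replaces step 2 by the exact phase $|x\rangle\mapsto e^{itf(x)}|x\rangle$.

For intuition, let $f(x)=\langle\theta,x\rangle$ on the full cube and take $\varphi=\pi/2$. The query writes $\theta_i$ into the phase of qubit $i$. The mixer converts that phase into a bias of $x_i$ toward the sign of $\theta_i$, so the circuit takes a gradient step. A classical learner cannot take such a step in a sparse library, because the arms have no neighbors. The quantum state, however, is close to a low-degree polynomial in $x$, and low-degree polynomials behave on a design as they do on all of $\Omega$.

## 5 Theoretical Analysis

### 5.1 The Value of One Phase Query

Fix a target level $z\ge100$ and an angle $\varphi$ with $a=\operatorname{Im}\kappa(e^{i\varphi})>0$. Put

$$t=z/a,\qquad \delta=10^{-6}a^2 .$$

Let $S$ be the sum of a $\mathrm{Poisson}(t^2)$ number of independent copies of $K$, and let $K',K''$ be two further copies. We call $(\varphi,D)$ *admissible for $z$* if

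$$\mathbb P(S+K'+K''>D)\le\delta,\qquad \mathbb E\min\{1,|\varphi|KD/d\}\le\delta. \tag{1}$$

**Theorem 1.** *If $(\varphi,D)$ is admissible for $z$ and $\mathcal X$ is a $(D,\delta)$-design, then the ideal draw satisfies $\mathbb P(f(\hat x)\ge z)\ge0.99$.*

The proof is in App. A. Multiplication by the kernel moves the degree along a birth–death chain, which under (1) rarely steps down. The mixer is therefore almost an eigenfunction of this chain. Gaussian integration by parts then shows that $f(\hat x)$ concentrates near $2ta$.

### 5.2 Three Families of Instances

Let $T$ be sufficiently large, and put $z=100\sqrt{\log T}$ and $\eta=1/(T\log T)$. We consider three families.

- **(A) Any kernel.** The function $\kappa$ is fixed, and the library is random with $D_\kappa(T)\log d\le\log N\le d/T^3$. The number $D_\kappa(T)$ depends only on $\kappa$ and $T$. It is $O(\log T)$ if $\kappa'(1)<\infty$, and $\operatorname{polylog}T$ if $\kappa$ is Hölder continuous at $1$.
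- **(B) SE kernel, small dimension.** Here $\gamma\ge4\log T$, and the library is random with $C\gamma\log T\log d\le\log N\le d/20$ for a large absolute constant $C$. This allows $d=O(\log^2T\log\log T)$.
- **(C) SE kernel, explicit library.** The library is the binary image of a Reed–Solomon code, specified in App. B. Here $\gamma=O(\log T\log\log T)$ and $d=O((\log T\log\log T)^2)$.

All constants, including the threshold on $T$, depend only on $\kappa$ in (A) and are absolute in (B) and (C).

We call $\mathcal X$ *incoherent* if $N\ge1/\eta$ and $f$ can be written on $\mathcal X$ as

$$f(x)=\sqrt b\,\xi_0+\sqrt{1-b}\,g(x),\qquad g(x)=\langle\theta,v_x\rangle,\qquad |\langle v_x,v_y\rangle|\le\eta\quad(x\ne y). \tag{2}$$

Here $b\in[0,1)$ is a constant, the $v_x$ are unit vectors, and $(\xi_0,\theta)$ is a standard Gaussian vector.

**Lemma 2.** *Each family has an admissible pair $(\varphi,D)$ with $a=\Omega(1)$ for which $\mathcal X$ is an incoherent $(D,\delta)$-design. In (A) and (B) this holds with probability $1-O(N^{-1/2})$ over the library. In (C) it always holds, and $W$ has a circuit of $\operatorname{polylog}T$ gates.*

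The proof is in App. B. In the next two subsections we fix a library with these properties.

### 5.3 Regret Upper Bound

**Theorem 2.**

*(a) Draw$(5)$ makes $O(\sqrt{\log T})$ calls. With probability at least $0.98$ it returns an arm with $r(\hat x)\ge1-1/T$, which is therefore $1/T$-optimal.*

*(b) Q-GP-Mix has $\mathbb ER_T=O(\sqrt{\log T})$.*

The proof is in App. C. Theorem 1 averages over $f$, which is not enough to bound expected regret. Gaussian concentration shows that the ideal draw succeeds with constant probability for all $f$ outside a set of prior mass $1/T$. The expected cost of all stages is then $O(t)$, and each stage sees at most one zero reward.

### 5.4 Lower Bounds

Consider any GP on $\mathcal X$ with variances at most $1$, written as a linear function of a standard Gaussian vector $\vartheta$. In addition to superposed calls, we allow the learner *probes*. In a probe it chooses a unit vector $e$ orthogonal to all earlier probes and learns $\langle\vartheta,e\rangle$ exactly.

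**Lemma 3.** *Suppose that an adaptive algorithm with a bounded number of steps makes at most $Q$ superposed calls and exactly $m$ probes, in any order. Then the vector $\xi$ of probe results satisfies*

$$\mathrm{KL}\big(\mathrm{Law}(\xi)\,\big\|\,\mathcal N(0,I_m)\big)\le Q^2/2 .$$

The bound does not grow with $m$. The proof (App. D) tracks the gradient of the quantum state with respect to $\vartheta$. A call increases its norm by at most $1/2$, and a probe can be biased only by using up part of it.

**Theorem 3.** *The following bounds hold even if naming an arm $x$ reveals $f(x)$ exactly.*

*(a) Suppose a policy makes at most $Q$ superposed calls and names at most $m$ distinct arms, counting its output. If the output is $1/T$-optimal with probability at least $0.9$, then*

$$m\ge \tfrac1{48}\,T\,e^{-3Q^2/2}.$$

*(b) Every policy without superposed rounds has $\mathbb ER_T=\Omega(\sqrt T)$.*

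*(c) Every policy has $\mathbb ER_T=\Omega(\sqrt{\log T})$.*

The proof is in App. E. By part (a), finding a $1/T$-optimal arm takes $\Omega(T)$ rounds without superposition and $\Omega(\sqrt{\log T})$ rounds with it. Theorems 2 and 3 thus establish the table in Sec. 1. Part (b) applies to Q-GP-UCB. It is consistent with the fixed-dimension bounds of [1, 3], which are vacuous in these dimensions.

### 5.5 Rewards without a Link Function

The probit link saturates, so an arm can be nearly optimal for $r$ without being nearly optimal for $f$. We now remove the link. Suppose that $\mathcal O_x$ encodes a reward with mean $f(x)$ and variance at most $1$.

**Theorem 4.** *There are absolute constants $c,\gamma_0>0$ with the following property. Take the SE kernel with $\gamma_0\le\gamma\le\sqrt d/\log d$ and a random library of $\lfloor e^{d/20}\rfloor$ points of the cube. Put $z=c\sqrt{d/\gamma}$. As $d\to\infty$, the following hold with probability $1-o(1)$ over the library.*

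*(a) With probability at least $0.9$, a quantum algorithm making $\widetilde O(\sqrt{d/\gamma})$ calls finds an arm with*

$$f(\hat x)\ge z\ge\frac{c}{\sqrt\gamma}\max_{\mathcal X}f .$$

*(b) Any classical algorithm that evaluates $f$ exactly at no more than $(d/\gamma)^{\gamma/20}$ arms, counting its output, reaches $z$ with probability $o(1)$.*

For a fixed length scale, this is a speedup of polynomial degree $\Omega(\gamma)$ for reaching a constant fraction of the maximum. For $\gamma=\sqrt d/\log d$, it separates $\widetilde O(d^{1/4})$ quantum queries from $e^{\Omega(\sqrt d)}$ classical ones. The proof (App. F) uses the Sauer–Shelah lemma to show that $m$ evaluations are informative about at most $2m$ arms.

## 6 Conclusion

Superposed queries can speed up BO exponentially under standard priors. On the libraries studied here, the optimal quantum regret is $\Theta(\sqrt{\log T})$, with no dependence on the dimension and no smoothness requirement.

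The results have several limitations.

- They are Bayesian, and they concern libraries whose dimension and size grow with $T$. The size is at least quasi-polynomial in $T$. We claim no separation on the whole sphere or for worst-case functions in a reproducing kernel Hilbert space.
- On random libraries the saving is in queries, since a generic implementation of $W$ takes $\operatorname{poly}(N)$ gates.
- The constants are not optimized, and the quantum computer is assumed to be error-free.

It remains open whether a superpolynomial speedup exists for approaching $\max f$ arbitrarily closely without a link function.

## Appendix A. Proof of Theorem 1

**Step 1: the degree chain.** The projection onto $\mathcal H_j$ has kernel $h_jZ_j(\langle x,y\rangle)$, where $h_j=\dim\mathcal H_j$ and $Z_j$ is the Gegenbauer or Krawtchouk polynomial normalized by $Z_j(1)=1$. These polynomials are bounded by $1$ on the set of possible inner products, and they are orthogonal with squared norms $1/h_j$. On that set they satisfy the standard recurrence

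$$\zeta Z_j(\zeta)=(1-\beta_j)Z_{j+1}(\zeta)+\beta_jZ_{j-1}(\zeta).$$

Here $\beta_j=j/(2j+d-2)$ on the sphere and $\beta_j=j/d$ on the cube. In both cases $\beta_j\le j/d$.

Let $M$ be the Markov chain that moves from $j$ to $j-1$ with probability $\beta_j$, and to $j+1$ otherwise. Put $P=\kappa(M)$. The recurrence gives $\kappa Z_j=\sum_{j'}P_{jj'}Z_{j'}$. Orthogonality gives $P_{jj'}=h_{j'}\int\kappa Z_jZ_{j'}$, so $h_jP_{jj'}=h_{j'}P_{j'j}$.

For a sequence $u$ with $\sum_jh_j|u(j)|<\infty$, define $U_u(x,y)=\sum_ju(j)h_jZ_j(\langle x,y\rangle)$. By reversibility, $Pu$ satisfies the same summability condition, and

$$k(x,y)\,U_u(x,y)=U_{Pu}(x,y). \tag{3}$$

Regard $f$ as defined on all of $\Omega$, and put $\psi_x=e^{itf(x)}$. Let $J$ be the position of $M$ after $S$ steps from $0$. Then $J\le S$, and

$$\rho(x,x'):=\mathbb E\,\psi_x\overline{\psi_{x'}}=e^{t^2(k(x,x')-1)}=\mathbb E\langle x,x'\rangle^S=\mathbb E\,Z_J(\langle x,x'\rangle).$$

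Composing projections, we obtain for every $y$

$$\iint U_u(y,x)\,\overline{U_w(y,x')}\,\rho(x,x')\,d\mu(x)\,d\mu(x')=\mathbb E\,u(J)\overline{w(J)}=:(u,w). \tag{4}$$

**Step 2: an approximate eigenfunction.** From now on let $u(j)=e^{-i\varphi j}\mathbf 1\{j\le D\}$. Put $\lambda=\kappa(e^{-i\varphi})$, so that $|\lambda|\le1$ and $\operatorname{Im}\lambda=-a$. We claim that

$$\mathbb E\,|P^nu(J)-\lambda^nu(J)|\le6\delta\qquad(n=1,2). \tag{5}$$

Run the chain for $S'$ further steps to reach $J'$, where $S'$ is a sum of $n$ new copies of $K$. The left side of (5) is at most $\mathbb E|u(J')-e^{-i\varphi S'}u(J)|$. The event $S+S'>D$ contributes at most $2\delta$.

Outside that event the chain stays in $[0,D]$. If $L$ of the last $S'$ steps go down, then $J'=J+S'-2L$, so the difference is at most $2\min\{1,|\varphi|L\}$. Moreover $\mathbb E[L\mid S,S']\le S'D/d$ there. By Jensen's inequality, subadditivity of $\min\{1,\cdot\}$ and (1), this part contributes at most $4\delta$. This proves (5).

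**Step 3: the output on $\Omega$.** Define $\chi_y=\int U_u(y,x)\psi_x\,d\mu(x)$. The map $x\mapsto\psi_x$ is continuous into $L^4(\mathbb P)$, which justifies this integral and the interchanges below. Write $k_-=k(x,y)-k(x',y)$. Gaussian integration by parts gives

$$\mathbb E\,f(y)\psi_x\overline{\psi_{x'}}=it\,k_-\,\rho(x,x'),\qquad \mathbb E\,f(y)^2\psi_x\overline{\psi_{x'}}=(1-t^2k_-^2)\,\rho(x,x').$$

By (3) and (4), for every $y\in\Omega$,

$$\begin{aligned}
\mathbb E|\chi_y|^2&=(u,u)\in[1-\delta,1],\\
\mathbb E f(y)|\chi_y|^2&=-2t\operatorname{Im}(Pu,u),\\
\mathbb E f(y)^2|\chi_y|^2&=(u,u)+2t^2\big[(Pu,Pu)-\operatorname{Re}(P^2u,u)\big].
\end{aligned}$$

Therefore

$$\mathbb E\,(f(y)-2ta)^2|\chi_y|^2=(u,u)+t^2\Big[2(Pu,Pu)-2\operatorname{Re}(P^2u,u)+8a\operatorname{Im}(Pu,u)+4a^2(u,u)\Big].$$

If each $P^nu$ is replaced by $\lambda^nu$, the bracket becomes $(4a^2-8a^2+4a^2)(u,u)=0$. All these sequences are bounded by $1$. By (5), the replacement thus changes the bracket by at most $(4+2+8)\cdot6\delta=84\delta$. Since $ta=z$, Chebyshev's inequality yields

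$$\mathbb E\,\mathbf 1\{f(y)\ge z\}|\chi_y|^2\ge1-\delta-z^{-2}-84\delta/a^2\ge0.9998 . \tag{6}$$

**Step 4: transfer to the library.** We work in $\mathbb C^N\otimes L^2(\mathbb P)$, with the vectors $\boldsymbol\psi=N^{-1/2}(\psi_x)_{x\in\mathcal X}$ and $\boldsymbol\chi=N^{-1/2}(\chi_x)_{x\in\mathcal X}$. Put $\hat\psi_\alpha=\int Y_\alpha(x)\psi_x\,d\mu(x)$. Then $\|\hat\psi\|\le1$ by Bessel's inequality, and $\boldsymbol\chi=F\Delta\hat\psi$.

The expansion of $\rho$ gives, for every $x$,

$$\mathbb E\Big|\psi_x-\sum_\alpha Y_\alpha(x)\hat\psi_\alpha\Big|^2=\mathbb P(J>D)\le\delta .$$

Hence $\|\boldsymbol\psi-F\hat\psi\|\le\sqrt\delta$. We also have $\|F-V\|_{\rm op}\le\delta$ and $WV=V\Delta$. It follows that

$$\|W\boldsymbol\psi-\boldsymbol\chi\|\le\sqrt\delta+2\delta\le0.003 .$$

Let $\Pi$ be the projection that multiplies coordinate $x$ by $\mathbf 1\{f(x)\ge z\}$. By (6),

$$\mathbb P(f(\hat x)\ge z)=\|\Pi W\boldsymbol\psi\|^2\ge(\sqrt{0.9998}-0.003)^2\ge0.99 .\qquad\blacksquare$$

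## Appendix B. Proof of Lemma 2

**Admissibility for a fixed kernel.** The function $\varphi\mapsto\sum_nc_n\sin n\varphi$ is odd and not identically zero. Fix a point $\varphi$ at which it is positive. Let $D$ be the least positive integer satisfying the first condition in (1), and set $D_\kappa(T)=5D$. In (A) we have $D/d\le T^{-3}$, so the second condition holds for large $T$ by dominated convergence.

If $\mathbb EK^\alpha<\infty$ for some $\alpha\in(0,1]$, subadditivity and Markov's inequality give

$$D\le\Big\lceil\big((t^2+2)\,\mathbb EK^\alpha/\delta\big)^{1/\alpha}\Big\rceil .$$

We have $\mathbb EK=\kappa'(1)$ and $\mathbb P(K\ge n)\le2(1-\kappa(1-1/n))$. The stated bounds on $D_\kappa(T)$ follow.

**Admissibility for the SE kernel.** For $\gamma\ge1$, take $\varphi=1/\gamma$. Then

$$a=e^{-\gamma(1-\cos\varphi)}\sin(\gamma\sin\varphi)\ge e^{-1/2}\sin(\sin1)>0.4 .$$

Since $\mathbb EK=\gamma$, both conditions in (1) hold provided that

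$$D=\lceil(t^2+2)\gamma/\delta\rceil\le\delta d. \tag{7}$$

In (B), a large enough $C$ ensures (7) and also $\log N\ge5D\log d$.

**Random libraries are designs.** For every $x$ we have $\sum_\alpha Y_\alpha(x)^2=n_D$. Thus $F^\top F$ is an average of $N$ independent matrices, each with mean $I$ and Frobenius norm $n_D$. Chebyshev's inequality gives

$$\mathbb P\big(\|F^\top F-I\|_{\rm op}>\delta\big)\le n_D^2/(N\delta^2). \tag{8}$$

In (A) and (B) we have $n_D^2\le(d+1)^{2D}\le\sqrt N$, so this probability is $O(N^{-1/2})$.

**Random libraries are incoherent.** Both families have $N\ge1/\eta$. On the sphere and on the cube, independent points satisfy $\mathbb P(\langle x,y\rangle\ge s)\le e^{-ds^2/2}$.

In (A), with probability at least $1-1/N$, all pairs of arms satisfy $|\langle x,y\rangle|\le\sqrt{6\log N/d}\le\eta$. Take $b=c_0$. The function $(\kappa(\zeta)-c_0)/(1-c_0)$ defines a correlation kernel and is bounded in modulus by $|\zeta|$. This gives (2).

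In (B), all pairs satisfy $\langle x,y\rangle\le1/2$, except with probability $N^2e^{-d/8}\le N^{-1/2}$. Then $0<k(x,y)\le e^{-\gamma/2}\le T^{-2}$, and (2) holds with $b=0$.

**The explicit library.** Let $q=2^w$, where $w\ge2$ is the least integer with $q\ge C'w\log^2T$ for a large absolute constant $C'$. Set $d=wq$ and $\gamma=2w\log T$. The degree in (7) is $O(w\log^2T)$, so $D\le\delta q$ and (7) holds.

Evaluating the polynomials of degree less than $q/2$ on all of $\mathbb F_q$ gives a self-dual Reed–Solomon code of distance $q/2+1$. Expand its symbols in a basis over $\mathbb F_2$ to obtain a binary code $\mathcal C$ of length $d$ and dimension $d/2$. The dual $\mathcal C^\perp$ is the expansion in the trace-dual basis. Both codes have distance greater than $q/2$. Reed–Solomon decoding recovers any word $\omega$ of weight at most $q/4$ from its coset $\omega+\mathcal C^\perp$ in polynomial time.

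Let $\mathcal X$ be the image of $\mathcal C$ in the cube. Distinct arms have $k(x,y)\le e^{-\gamma q/d}=T^{-2}$, and $N=2^{d/2}\ge1/\eta$. So $\mathcal X$ is incoherent with $b=0$. The monomials of degree at most $D$, normalized to take values $\pm1$, restrict to distinct characters of $\mathcal C$. Hence $F^\top F=I$.

To implement $W$, label each arm by its message and apply the Hadamard transform. The basis states now index the cosets of $\mathcal C^\perp$. Decode reversibly, and apply the phase $e^{-i\varphi|\omega|}$ if the coset contains a word $\omega$ of weight at most $D$. Then undo the decoder and the transform. This takes $\operatorname{poly}(d)$ gates. $\blacksquare$

## Appendix C. Proof of Theorem 2

**Accuracy of the phase.** Step 2 of Draw$(B)$ preserves the arm register. On the clipping interval, $\Phi^{-1}$ is $1/\Phi'(B)$-Lipschitz. Suppose that $|f(x)|\le B$. Outside a component of squared norm at most $10^{-6}$, the applied phase is then within $10^{-3}$ of $e^{itf(x)}$. The squared error on $|x\rangle|0\rangle$ is thus at most $5\cdot10^{-6}$.

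Let $\nu_B$ be the fraction of arms with $|f(x)|>B$. Total variation distance between measurement outcomes is at most the distance between the state vectors. Given $f$, the actual and ideal output laws are therefore within total variation distance

$$\sqrt{5\cdot10^{-6}+4\nu_B}. \tag{9}$$

**(a)** Since $\mathbb E\nu_5<10^{-6}$, the expectation of (9) is less than $0.01$. By Theorem 1, $f(\hat x)\ge z$ with probability at least $0.98$. In that case $1-r(\hat x)\le e^{-z^2/2}\le1/T$. The number of calls is $O(t)=O(\sqrt{\log T})$.

**(b)** We use the representation (2). Gershgorin's theorem, applied to the Gram matrix, gives

$$\Big\|N^{-1}\sum_xv_xv_x^\top\Big\|_{\rm op}\le N^{-1}+\eta\le2\eta. \tag{10}$$

In the ideal draw, $\xi_0$ contributes only a global phase, so the output law $p(\cdot\mid\theta)$ depends only on $\theta$. Let $H$ be $0$ below $z/4$, be $1$ above $z/2$, and be linear in between. Define

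$$G_1(\theta)=\sum_xp(x\mid\theta)\,H\big(\sqrt{1-b}\,g(x)\big),\qquad G_2(\theta)=\Big(N^{-1}\sum_x(|g(x)|-5)_+^2\Big)^{1/2}.$$

Theorem 1 gives $\mathbb EG_1\ge0.99-\mathbb P(\xi_0>z/2)\ge0.98$. By (10), the ideal state is $t\sqrt{2\eta}$-Lipschitz in $\theta$. Hence $G_1$ has Lipschitz constant at most $t\sqrt{2\eta}+4/z\le5/z$. Gaussian concentration gives

$$\mathbb P(G_1<0.8)\le e^{-0.18^2z^2/50}\le T^{-6}.$$

Similarly, $\mathbb EG_2\le10^{-3}$ and $G_2$ is $\sqrt{2\eta}$-Lipschitz. So for large $T$, outside an event of probability $1/T$,

$$G_1\ge0.8,\qquad G_2\le0.003,\qquad|\xi_0|\le z/8 .$$

The exceptional event adds at most $1$ to the expected regret. Fix $f$ outside it.

An ideal draw now has $f(\hat x)\ge z/8$ with probability at least $0.8$. Such an arm has $1-r(\hat x)\le1/(10T)$, so with probability at least $0.9$ it never pays $0$ before the horizon.

Put $s_0=\lceil(\sqrt b|\xi_0|+6)^2\rceil$. For $s\ge s_0$ we have $\nu_{\sqrt s}\le G_2^2\le10^{-5}$, so (9) is at most $0.01$. Given the past, each such stage is therefore the last with probability at least $0.79\cdot0.9>1/2$.

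The draw in stage $s$ costs $O(te^{s/2})$. The expected regret of the subsequent pulls is at most the expected number of zeros among them, which is at most $1$. Since $\sqrt e<2$,

$$\mathbb E[R_T\mid f]\le\sum_{s\ge1}O(te^{s/2})\,2^{-(s-s_0)_+}=O(te^{s_0/2}).$$

Finally, $\mathbb Ee^{s_0/2}$ is a finite constant because $b<1$. $\blacksquare$

## Appendix D. Proof of Lemma 3

Represent each operation of the learner by Kraus operators, and record which one occurs. Fix this record and the past probe results. The memory is then an unnormalized vector $\Psi$ that depends smoothly on the unprobed coordinates of $\vartheta$. The posterior density of those coordinates, relative to the standard Gaussian measure, is proportional to $|\Psi|^2$. Below, $\|\cdot\|$ is the Gaussian $L^2$ norm and $\nabla$ is the gradient, both in the unprobed coordinates.

Let $\mathcal K(\Psi)$ be $\|\Psi\|^2$ times the KL divergence of the law of all future probe results from the standard Gaussian law. Suppose that at most $q$ calls remain. We show by backward induction that

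$$\mathcal K(\Psi)\le2\big(\|\nabla\Psi\|+\tfrac q2\|\Psi\|\big)^2. \tag{11}$$

At termination $\mathcal K=0$. There are three kinds of step.

*An operation with Kraus operators $A_i$.* Convexity of KL gives $\mathcal K(\Psi)\le\sum_i\mathcal K(A_i\Psi)$. The $A_i$ do not depend on the unprobed coordinates. Hence $\sum_i\|A_i\Psi\|^2=\|\Psi\|^2$ and $\sum_i\|\nabla A_i\Psi\|^2=\|\nabla\Psi\|^2$. Minkowski's inequality gives (11).

*A superposed call.* The oracle rotates block $x$ by the angle $\alpha(f(x))$, where $\alpha=\arcsin\sqrt\Phi$. For a standard normal $Z$, Cauchy–Schwarz gives

$$\Phi'(s)=\operatorname{Cov}(Z,\mathbf 1\{Z>s\})\le\sqrt{\Phi(s)(1-\Phi(s))}.$$

Thus $|\alpha'|\le1/2$. The blocks are orthogonal and $|\nabla f(x)|\le1$, so $\sum_i|(\partial_i\mathcal O)\Psi|^2\le|\Psi|^2/4$. It follows that

$$\|\nabla(\mathcal O\Psi)\|\le\|\nabla\Psi\|+\tfrac12\|\Psi\|,$$

and the same holds for inverse and controlled calls. The induction hypothesis with $q-1$ gives (11).

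*A probe in direction $e$.* Let $\Psi_s$ be the restriction of $\Psi$ to $\langle\vartheta,e\rangle=s$, and put $n(s)=\|\Psi_s\|$. The probe result has density $n^2/\|\Psi\|^2$ relative to $\mathcal N(0,1)$. The chain rule for KL gives

$$\mathcal K(\Psi)=\operatorname{Ent}(n^2)+\mathbb E_{s\sim\mathcal N(0,1)}\,\mathcal K(\Psi_s),\qquad \operatorname{Ent}(n^2)=\mathbb E\Big[n^2\log\frac{n^2}{\mathbb En^2}\Big].$$

The Gaussian logarithmic Sobolev inequality [20] states that $\operatorname{Ent}(n^2)\le2\,\mathbb E(n')^2$, and the right side is at most $2\|\partial_e\Psi\|^2$. Let $\nabla_\perp$ be the gradient in the remaining directions. By the induction hypothesis and Minkowski's inequality,

$$\mathcal K(\Psi)\le2\|\partial_e\Psi\|^2+2\big(\|\nabla_\perp\Psi\|+\tfrac q2\|\Psi\|\big)^2\le2\big(\|\nabla\Psi\|+\tfrac q2\|\Psi\|\big)^2 .$$

This proves (11). Initially $\Psi$ is a constant unit vector, so the bound equals $Q^2/2$. $\blacksquare$

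## Appendix E. Proof of Theorem 3

**Reduction to probes.** Fix $Q$ and $m\le T$. Stop the policy just before it would make more than $Q$ superposed calls or name more than $m$ distinct arms.

We simulate it with probes. First probe $\xi_0$. When the policy names its $i$-th distinct arm $x_i$, probe the normalized component $e_i$ of $v_{x_i}$ orthogonal to $e_1,\dots,e_{i-1}$, and call the result $\xi_i$. This determines $f(x_i)$, so all single-arm calls to $x_i$ can be simulated without the oracle. At the end, add unused arms until there are exactly $m$.

Let $\mathbb P_0$ be the standard Gaussian law of $\xi=(\xi_1,\dots,\xi_m)$. Lemma 3 and data processing imply that every event $E$ determined by $\xi$ satisfies

$$\mathbb P(E)\log\frac1{\mathbb P_0(E)}\le\frac{Q^2}2+\log2. \tag{12}$$

**Probes approximate values.** The Gram matrix of $v_{x_1},\dots,v_{x_m}$ has least eigenvalue at least $1-T\eta\ge1/2$. The projection of $v_{x_i}$ onto the span of the earlier vectors therefore has squared length at most $2T\eta^2$. Hence $|v_{x_i}-e_i|\le2\sqrt T\eta$. This difference lies in the span of $e_1,\dots,e_m$. So if $|\xi|\le2\sqrt T$ and $\xi_0\le0$, then

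$$f(x_i)\le\max\{\xi_i,0\}+4/\log T\qquad\text{for all }i\le m. \tag{13}$$

For $\tau\in[1/T,1/4]$, define $z_\tau$ by $1-\Phi(z_\tau)=2\tau$, so that $0\le z_\tau\le\sqrt{2\log T}$. The normal hazard rate at $s\ge0$ is at most $s+1$. For large $T$ we therefore have $1-\Phi(z_\tau+4/\log T)>\tau$. Define

$$\begin{aligned}
E_0&=\{\xi_0\le0\text{ and }r^*\ge1-1/T\},\\
E_1&=\{|\xi|>2\sqrt T\text{ or }\max\nolimits_{1\le i\le m}\xi_i>z_\tau\},\\
E_2&=\{\text{fewer than }m/4\text{ of }\xi_1,\dots,\xi_m\text{ are negative}\}.
\end{aligned}$$

Theorem 1 implies $\mathbb P(E_0)\ge0.49$. Standard tail bounds give

$$\mathbb P_0(E_1)\le e^{-T/2}+2m\tau\le3m\tau,\qquad \mathbb P_0(E_2)\le e^{-m/8}.$$

By (13), on $E_0\setminus E_1$ every named arm has $1-r(x_i)>\tau$.

**(a)** We may assume $m<T/6$. Take $\tau=2/T$. On $E_0\setminus E_1$, no named arm is $1/T$-optimal. Hence $\mathbb P(E_1)\ge0.49-0.1>1/3$. Now (12) gives $\log(T/(6m))\le3Q^2/2+3\log2$, which is the claim.

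**(b) and (c)** Consider the event $E_0\setminus(E_1\cup E_2)$. There are three cases.

- The policy was stopped by the limit on calls. It has then paid at least $Q$.
- The policy was stopped by the limit on arms. It has then played all $m$ arms, and by (13) at least $m/4$ of them have gap at least $1/3$.
- The policy was not stopped. Each of its $T$ rounds then costs at least $\tau-1/T$.

On this event, therefore,

$$R_T\ge\min\{Q,\ m/12,\ T\tau-1\},$$

where the first term is omitted for policies without superposed rounds.

For (b), take $Q=0$, $m=\lceil\sqrt T\rceil$ and $\tau=1/(30m)$. By Lemma 3, $\xi$ has law $\mathbb P_0$, so $\mathbb P(E_1\cup E_2)\le0.1+o(1)$.

For (c), take $Q=\lfloor\sqrt{\log T}/5\rfloor$, $m=\lceil T^{1/3}\rceil$ and $\tau=T^{-2/3}$. Then $\mathbb P_0(E_1\cup E_2)\le T^{-1/4}$, and (12) gives $\mathbb P(E_1\cup E_2)\le0.08+o(1)$.

In both cases the regret bound holds with probability at least $1/4$. $\blacksquare$

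## Appendix F. Proof of Theorem 4

**(a)** Use the SE parameters from App. B with $z=c\sqrt{d/\gamma}$, which exceeds $100$ for large $d$. The degree in (7) is $O(c^2d)$. For a small enough absolute constant $c$, condition (7) holds and $n_D\le(ed/D)^D\le e^{d/100}$. By (8), the library is a $(D,\delta)$-design with probability $1-o(1)$, so Theorem 1 applies.

In step 2 of Draw, estimate $f(x)$ directly to accuracy $10^{-3}/t$, using the second part of Lemma 1. This takes $\widetilde O(t)$ calls. No clipping is needed, so (9) holds with $\nu_B=0$. Thus $f(\hat x)\ge z$ with probability at least $0.98$. Finally, $\mathbb P(\max_{\mathcal X}f>\sqrt d)\le Ne^{-d/2}=o(1)$.

**(b)** Write $f(x)=\langle\theta,v_x\rangle$ on the whole cube, with $\theta$ standard Gaussian. The unit vectors $v_x$ are linearly independent. Put

$$m=\lfloor(d/\gamma)^{\gamma/20}\rfloor,\qquad\sigma^2=2e^{-\gamma/40},$$

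and take $\gamma_0$ large enough that $\sigma^2<1$. Call $x$ *visible* from a subspace if the projection of $v_x$ onto that subspace has squared length greater than $\sigma^2$.

*Step 1: at most an $e^{-d/8}$ fraction of the cube is visible from any subspace of dimension at most $m$.*

Suppose otherwise. By Hoeffding's inequality, the visible set then has more than $\sum_{j\le d/4}\binom dj$ points. By the Sauer–Shelah lemma [21], it realizes every sign pattern on some set of $n>d/4$ coordinates. Choose one visible point for each pattern.

The SE kernel is a product over coordinates, so the Gram matrix of these $2^n$ points is an entrywise product $G\circ G'$. Here $G'$ is positive semidefinite with unit diagonal, and

$$G=\begin{pmatrix}1&1-2p\\1-2p&1\end{pmatrix}^{\otimes n},\qquad p=\frac{1-e^{-2\gamma/d}}2\in\Big[\frac{0.8\gamma}d,\frac\gamma d\Big].$$

The mean squared projection of the chosen points is at most the sum of the $m$ largest eigenvalues of $2^{-n}G\circ G'$. This is at most the corresponding sum for $2^{-n}G$. Indeed, every projector $\Pi$ of rank $m$ satisfies

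$$\operatorname{tr}\big(\Pi(G\circ G')\big)=\operatorname{tr}\big((\Pi\circ G')G\big),\qquad0\preceq\Pi\circ G'\preceq I,\qquad\operatorname{tr}(\Pi\circ G')=m .$$

The eigenvalues of $2^{-n}G$ are $p^{|\omega|}(1-p)^{n-|\omega|}$ for $\omega\in\{0,1\}^n$. Since $np\ge\gamma/5$, a Chernoff bound shows that any $m$ of them sum to at most

$$\mathbb P\big(\mathrm{Bin}(n,p)<\gamma/10\big)+mp^{\gamma/10}\le e^{-\gamma/40}+(\gamma/d)^{\gamma/20}\le\sigma^2 .$$

This contradicts the visibility of the chosen points.

*Step 2: with probability $1-o(1)$, at most $2m$ arms are visible from the span of any $m$ arms.*

Fix $m$ indices of the library. The other arms are independent of the span of these arms. By Step 1, at least $m$ of them are visible with probability at most $(Ne^{-d/8})^m$. A union bound over the indices gives $(N^2e^{-d/8})^m\le e^{-d/40}$.

*Step 3: adaptive algorithms.*

Fix a library as in Step 2. Pad the algorithm so that it evaluates exactly $m$ distinct arms, including its output. Let $e_1,\dots,e_m$ be the Gram–Schmidt vectors of these arms. Each $e_i$ is determined before $\xi_i=\langle\theta,e_i\rangle$ is observed, and $\xi_i$ is standard normal given the past.

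For an arm $y$, let $\tau_y$ be the first $i$ with $\sum_{j\le i}\langle v_y,e_j\rangle^2>\sigma^2$, or $m+1$ if there is none. The event $\{\tau_y=i\}$ is also determined before $\xi_i$ is observed. At most $2m$ arms have $\tau_y\le m$, and the output is one of them. Put

$$A_y=\sum_{j<\tau_y}\langle v_y,e_j\rangle\xi_j,\qquad B_y=\sum_{\tau_y\le j\le m}\langle v_y,e_j\rangle\xi_j ,$$

so that $f(\hat x)=A_{\hat x}+B_{\hat x}$. These sums have predictable quadratic variation at most $\sigma^2$ and $1$, respectively. Apply the exponential martingale bound, conditionally on the history at $\tau_y$ in the second case:

$$\mathbb P(A_y\ge z/2)\le e^{-z^2/(8\sigma^2)},\qquad\mathbb P(\tau_y\le m,\ B_y\ge z/2)\le\mathbb P(\tau_y\le m)\,e^{-z^2/8}.$$

Summing over the arms gives

$$\mathbb P(f(\hat x)\ge z)\le\exp\Big(\frac d{20}-\frac{c^2d\,e^{\gamma/40}}{16\gamma}\Big)+2m\exp\Big(-\frac{c^2d}{8\gamma}\Big).$$

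The first term is $o(1)$ if $\gamma_0$ is large enough. The second is $o(1)$ because $\log m\le\sqrt d/20$ and $d/\gamma\ge\sqrt d\log d$. $\blacksquare$
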